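# The Noisy Permuted Striped Block Model and its Deep Extension: All-or-Nothing Recovery at the Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Permuted Striped Block (PSB) model of Murray and Tanner, an unknown sparse binary encoder $A$ is to be recovered from $N$ measurement vectors $AX$. Their guarantee needs exact measurements and dissociated coefficients. We determine the sample complexity when these assumptions are dropped.

Let $A$ be a random $m\times n$ PSB encoder with fixed row weight and fixed column weight $d\ge2$. Let $X$ have i.i.d. entries from any law, and pass the entries of $AX$ through any memoryless channel. We assume only that a measurement carries finite information and is not independent of the individual coefficients that enter it. Recovery then has an all-or-nothing transition at
$$N^*=\frac{(d-1)\,n\ln m}{D_m},$$
where $D_m$ is the total correlation of one measurement vector given $A$. With $(1+\varepsilon)N^*$ samples, all but $o(n)$ columns can be recovered. With $(1-\varepsilon)N^*$ samples, no estimator finds a constant fraction of them.

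We also treat nondegenerate random networks of fixed depth and degrees over finite alphabets. Away from ties, we determine exactly how many layers can be learned from $N=O(\ln m)$ samples. The optimal estimators are not efficient. For one layer we give a polynomial-time algorithm, whose sample size approaches $N^*$ for noiseless binary codes as their density tends to zero.

## 1 Introduction

Many data matrices are modelled as the product of a sparse dictionary and a sparse code. Murray and Tanner [15, 16] studied the case of a random binary dictionary with $d$ ones per column. They showed that both factors can be computed from $O(\ln^2 m)$ samples when the dimensions and the sparsity grow proportionally. Their algorithm looks for exactly repeated values in a measurement vector. Noise destroys these repetitions, and repeated coefficients make them ambiguous. Both difficulties are left open in [15, Section 5].

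This paper locates the point at which recovery becomes possible in the presence of either difficulty. The answer is the same in form for all coefficient laws and channels. The encoder is recoverable as soon as the number of samples, multiplied by the information in one sample, exceeds the entropy of the encoder. Before that point no constant fraction of it is recoverable.

### 1.1 Data Model and Problem Definition

Degrees, laws and channels are fixed and known to the estimator, while $m\to\infty$. Entropies are in nats.

**Definition 1 (Noisy PSB model).** Fix integers $d\ge2$ and $r\ge1$, a law $\mu$ on $\mathbb R$, and a Markov kernel $\mathsf K$ from $\mathbb R$ to $\mathbb R$. Let $d$ divide $m$, and put $n=rm/d$.

- Draw $r$ independent uniform partitions of $[m]$ into blocks of size $d$. The $n$ blocks are the supports of the columns of $A\in\{0,1\}^{m\times n}$.
- The entries of $X\in\mathbb R^{n\times N}$ are i.i.d. with law $\mu$, independently of $A$.
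- Given $A$ and $X$, the entries $Y_{ji}\sim\mathsf K(\cdot\mid (AX)_{ji})$ are independent.

Let $\xi_1,\dots,\xi_r$ be i.i.d. with law $\mu$, let $s=\sum_i\xi_i$, and let $\tilde s\sim\mathsf K(\cdot\mid s)$. We assume
$$I(\xi_1;\tilde s)>0,\qquad I(s;\tilde s)<\infty. \tag{1.1}$$

The encoder is that of [15], and sparse codes correspond to an atom of $\mu$ at zero. For nonconstant $\mu$, condition (1.1) covers finite-variance coefficients with Gaussian noise, and finitely supported coefficients without noise. It also covers the Boolean product of $A$ with a Bernoulli matrix. It excludes noiseless continuous coefficients, for which a measurement carries infinite information.

Let $q$ be the law of $\tilde s$, and let $P_A$ be the law of one column $y$ of $Y$ given $A$. The *total correlation* of $y$ is
$$D_m:=\mathbb E\,\mathrm{KL}(P_A\,\|\,q^{\otimes m})=m\,I(s;\tilde s)-I(x;y\mid A), \tag{1.2}$$
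where $x$ is the code of $y$. The last term is the mutual information of ordinary compressed sensing with a known encoder.

Stacking encoders gives a sparse generative network of the kind considered by Arora, Bhaskara, Ge and Ma [2].

**Definition 2 (Deep model).** Fix $L\ge1$ and integers $d_\ell,r_\ell\ge2$ for $\ell\in[L]$. Level $0$ has $m_0=m$ visible units. Level $\ell$ has $m_\ell=r_\ell m_{\ell-1}/d_\ell$ hidden units, assumed to be an integer.

- Each unit of level $\ell-1$ has $r_\ell$ upward sockets, and each unit of level $\ell$ has $d_\ell$ downward sockets. A uniform bijection, independent for each $\ell$, joins these sockets by wires. Its adjacency matrix is $A_\ell$.
- In each sample, $x^{(L)}$ has i.i.d. entries. The entries $x^{(\ell-1)}_u\sim\mathsf K_\ell(\cdot\mid(A_\ell x^{(\ell)})_u)$ are then drawn independently, level by level. All values lie in a fixed finite set.
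- The columns of $Y$ are $N$ independent samples of $y=x^{(0)}$ from the same network.

We assume *nondegeneracy*: a visible unit with acyclic ancestry is not independent of any single one of its top-level ancestors.

Write $\bar A_\ell$ for the network up to level $\ell$, with the names of hidden units and sockets forgotten. An estimate of $\bar A_\ell$ is *almost exact* if, with probability $1-o(1)$, deleting $o(m)$ units from each network makes the two isomorphic by a map that fixes the visible units. In the PSB model this means that the estimated and true families of columns differ in $o(n)$ members.

### 1.2 Motivation and Related Work

- **Encoder-blind compressed sensing.** The theorem of [15, 16] gives efficient exact recovery for noiseless dissociated data. Our results concern almost exact recovery for noisy or discrete data, so they do not contain that theorem. At bounded degree, the pairwise correlation method of [2] works with $C\ln m$ samples for a large enough constant $C$. It does not show where recovery becomes possible, or what can be learned earlier.

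- **Community detection and structure learning.** The columns of $A$ are overlapping communities of rows. For graphical models, bounds of logarithmic order on the sample size appear in [1, 19]. Ver Steeg et al. [20] give a Fano bound for Gaussian factors without overlap, which is the case $r=1$. The closest sharp threshold we know is for Gaussian database alignment [5], a bipartite version of $d=2$, $r=1$. For $r=1$ the likelihood factorizes over the communities. For $r\ge2$ it is in general a partition function on a random graph.

- **All-or-nothing transitions.** Such transitions are known for sparse regression [18], sparse tensor PCA [17], planted subgraphs [14] and hidden weighted graphs [9]. Those analyses use explicit likelihoods and moment computations. We never evaluate the likelihood. Our outline is closer to that of Kudekar et al. [10], where symmetry forces a sharp transition and an area theorem locates it. The mechanism for sharpness is different here. It draws on transportation inequalities [4, 11] and on the principle that noise suppresses all but low-degree functions [3].

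### 1.3 Main Contributions

Two distinct units of the same level are *relatives* if they have a common ancestor. Two rows of a PSB encoder are thus relatives if they share a column.

**Theorem 1.** *In the noisy PSB model, $D_m=\Theta(m)$. Put $N^*=(d-1)n\ln m/D_m$ and fix $\varepsilon>0$.*

1. ***All.*** *If $N\ge(1+\varepsilon)N^*$, there is an almost exact estimator of the columns of $A$.*
2. ***Nothing.*** *If $N\le(1-\varepsilon)N^*$, every list of $O(m)$ pairs of rows computed from $Y$ contains $o(m)$ pairs of relatives in expectation. In particular, every list of $O(n)$ candidate columns contains $o(n)$ distinct true columns in expectation.*

The theorem holds for all fixed degrees and requires no expansion. It applies even when $X$ cannot be recovered from $A$ and $Y$. Corollary 1 in Section 4 evaluates the threshold in two cases under an expansion hypothesis.

For the deep model, define
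$$H_\ell=\ln m\sum_{i\le\ell}(d_i-1)m_i,\qquad I_\ell=I(\bar A_\ell;y),\qquad \Phi_\ell=NI_\ell-H_\ell\qquad(0\le\ell\le L).$$
Here $y$ is a single sample, and $\Phi_0=0$.

**Theorem 2.** *In the deep model with $N=O(\ln m)$,*
$$I(\bar A_L;Y)=NI_L-\max_\ell\Phi_\ell+o(m\ln m).$$
*Suppose further that, for a fixed level $\ell^*$ and a fixed $\varepsilon>0$, we have $\Phi_{\ell^*}\ge\Phi_\ell+\varepsilon m\ln m$ for all $\ell\ne\ell^*$.*

1. *There is an almost exact estimator of $\bar A_{\ell^*}$.*
2. *Every list of $O(m)$ pairs of level-$\ell^*$ units contains $o(m)$ pairs of relatives in expectation. This holds even if the list is computed from $Y$ together with the true wiring up to level $\ell^*$.*

Layers are therefore learned in consecutive groups, which end at the vertices of the upper concave hull of the points $(H_\ell,I_\ell)$.

Section 2 describes the estimator. Section 3 proves both theorems from lemmas whose proofs are in Appendix A. Section 4 gives a polynomial-time algorithm and explicit thresholds.

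## 2 Algorithmic Ideas

We treat the two models together. All units take finitely many values until Section 3.3, except that the PSB coefficients may have any law. We use the following conventions.

- A PSB encoder is a network with $L=1$. Each row has one socket of each colour $a\in[r]$. Each column of the $a$th partition has colour $a$ and has $d$ sockets of that colour.
- In both models, $A$ now denotes the whole wiring. It consists of boundedly many independent uniform bijections, each of size $\Theta(m)$. We write $\mathrm{dist}(A,A')$ for the number of wires of $A$ that are not in $A'$.
- A *symmetry* permutes units and sockets while preserving levels, colours, socket directions and socket ownership. Formally, $\bar A_\ell$ is the wiring up to level $\ell$ modulo the symmetries that fix every visible unit.
- Given a level $\ell<L$, we write $U$ for its set of units and $B$ for the labelled wiring up to that level. The set of ordered pairs of relatives in $U$ is $G(A)$. Each unit has at most $\Delta=O(1)$ relatives.
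- The set $G(A)$ is a union of boundedly many *classes* $G_\kappa(A)$. In the PSB model, class $\kappa$ consists of the pairs within a block of the $\kappa$th partition. In the deep model, it consists of the pairs whose lowest common ancestor is $\kappa$ levels up.
- Strings and matrices carry the Hamming metric. The Wasserstein-1 distance is $\mathcal W$, and $\nu(F)$ is the mean of $F$ under $\nu$. The constant $C$ may change from line to line.

### 2.1 Background on random wirings

We use five standard facts.

**(P1) Few short cycles.** For fixed $R$, the expected number of units whose $R$-neighbourhood contains a cycle is $O(1)$. Indeed, exploring the neighbourhood exposes boundedly many wires, each of which closes a cycle with probability $O(1/m)$. A double wire counts as a cycle. We call a unit or a pair *tree-like* if its neighbourhood of a sufficiently large fixed radius is acyclic. All tree-like pairs of a given class have isomorphic rooted neighbourhoods.

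**(P2) Stability.** The sets $G_\kappa(A)$ and $G_\kappa(A')$ differ in $O(\mathrm{dist}(A,A'))$ pairs. Generate the data using one independent seed per unit and sample. With the same seeds, the data from $A$ and $A'$ differ in $O(\mathrm{dist}(A,A'))$ rows.

**(P3) Concentration.** Each seed affects $O(1)$ entries of $Y$. By the bounded differences inequality [13], every 1-Lipschitz $F(Y)$ is subgaussian given $A$, with variance proxy $CmN$. The variational formula for relative entropy then gives, as in [4],
$$\nu(F)-P_A^{\otimes N}(F)\le C\sqrt{mN\,\mathrm{KL}(\nu\,\|\,P_A^{\otimes N})}\quad\text{for every law }\nu. \tag{2.1}$$
By Kantorovich duality, the right side also bounds $\mathcal W(\nu,P_A^{\otimes N})$. Inequality (2.1) also holds with any product law, on any alphabet, in place of $P_A$.

**(P4) Continuity of entropy.** Suppose two random strings of length $t$ over a fixed finite alphabet have expected distance at most $ut$. Then
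$$H(Z\mid Z')\le t\,\psi(u),$$
where $\psi$ is bounded, nondecreasing and continuous, and $\psi(0)=0$. This is Fano's inequality applied to each coordinate.

**(P5) Counting.** We have $H(\bar A_\ell)=H_\ell+O(m)$, where $H_1=(d-1)n\ln m$ in the PSB model. For the lower bound, layer $i$ has $\exp(d_im_i\ln m+O(m))$ wirings, and an orbit has size at most $e^{O(m)}\prod_{1\le i\le \ell}m_i!$. For the upper bound, layer $i$ is specified by a multiset of $m_i$ tuples, each consisting of $d_i$ lower units.

Given $\bar A_\ell$, the wiring $B$ is uniform on its orbit, independently of $\bar A_L$ and all visible samples. For these variables, conditioning on $B$ is therefore the same as conditioning on $\bar A_\ell$.

### 2.2 The list-and-select estimator

Let $E_h$ be the set of ordered pairs of visible relatives whose lowest common ancestor has level $h$. Let $\chi$ be a bounded function, centred under the law of a visible unit $j$ with acyclic ancestry. Put
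$$c_h=\operatorname{Var}\,\mathbb E[\chi(y_j)\mid\text{the value of one ancestor at level }h],\qquad c_{L+1}=0.$$
By nondegeneracy, or by (1.1), we can choose $\chi$ so that $c_L>0$. Projections onto the independent parents of a unit are orthogonal, so $c_h\ge r_{h+1}c_{h+1}$ for $h<L$. Hence $c_1>\dots>c_L>0$.

If $j$ is tree-like and $(j,j')\in E_h$, then $y_j$ and $y_{j'}$ are independent given their lowest common ancestor. Thus $\mathbb E[\chi(y_j)\chi(y_{j'})\mid A]=c_h$. If $j'\neq j$ is not a relative of $j$, this mean is zero.

**Algorithm 1** (target level $\ell$, tolerance $\beta_m$, three batches of samples)

1. Using the first batch, list all values of $E=E_1\cup\dots\cup E_\ell$ with posterior probability at least $\exp(-\beta_m m\ln m)$.
2. Using the second batch, select the listed set $\Gamma$ that maximizes the empirical mean of $F_\Gamma(y)=\sum_{(j,j')\in\Gamma}\chi(y_j)\chi(y_{j'})$.
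3. Using the third batch, place each pair of $\Gamma$ in the set $\hat E_h$, $h\le\ell$, for which $c_h$ is nearest to its empirical correlation.
4. Take the maximal cliques of $\hat E_1$ as the units of level $1$. For $h=2,\dots,\ell$, join two units of level $h-1$ if all cross pairs of their visible descendants lie in $\hat E_h$. Take the maximal cliques of this graph as the units of level $h$.

**Lemma 1 (Small entropy suffices).** *Suppose the first batch $Y$ satisfies $H(\bar A_\ell\mid Y)=o(m\ln m)$, and the other two batches have $\Omega(\ln m)$ samples each. Then Algorithm 1 is almost exact for a suitable $\beta_m\to0$.*

The proof is in Appendix A.1. It remains to decide when the conditional entropy is $o(m\ln m)$. On this scale, $O(m)$ nats of side information are negligible, which suggests the following weak notion of partial recovery.

**Definition 3 (Fragment).** A *fragment* at level $\ell$ is a random set $M\subseteq G_\kappa(A)$, for a fixed class $\kappa$, jointly distributed with $(A,Y)$, such that
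$$\mathbb E|M|=\Omega(m),\qquad H(M\mid Y,B)=o(m\ln m).$$

This definition, and the lemmas below, apply along any sequence of values of $m$.

## 3 Theoretical Guarantees

The proof has two main steps. If past samples help to predict a new one, there is a fragment. If there is a fragment, the whole next layer has negligible conditional entropy. Until a layer is learned, the samples are therefore essentially free of redundancy, and their information adds up at the full rate.

### 3.1 Key supporting Lemmas

Throughout, $N=O(\ln m)$. In Lemmas 3–6, the level $\ell<L$ is fixed.

Let $\mathcal Z$ be an alphabet of size $b$, and let $\varphi:\mathcal Z^U\to\mathbb R$ be 1-Lipschitz. For $\theta\in(0,1)$, put $\tilde\varphi(z)=\mathbb E\varphi(w)$. Here $w$ is obtained from $z$ by replacing each coordinate, independently with probability $\theta$, by a uniform symbol. For $J\subseteq U$ and $a\in\mathcal Z^J$, define
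$$\partial_J^a\tilde\varphi(z)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\tilde\varphi(z^{I\to a}),\qquad \nabla_J(z)=\max_a|\partial^a_J\tilde\varphi(z)|,$$
where $z^{I\to a}$ agrees with $a$ on $I$ and with $z$ elsewhere.

**Lemma 2 (Few influential sets).** *For all $z$, $u$ and $t$,*
$$\sum_{J\ni u,\ |J|\le t}\nabla_J(z)^2\le b\,(b/\theta)^{t-1}.$$

A smoothed test therefore singles out only boundedly many partners of each coordinate. If the test detects the dependence in a new sample, many of these partners must be true relatives.

**Lemma 3 (Prediction yields a fragment).** *Let $y$ be a new sample from the same network. If $I(y;Y\mid B)=\Omega(m)$, there is a fragment along a subsequence.*

A fragment might favour pairs with unusually informative data, or pairs that are special in the wiring. The next two lemmas deal with these possibilities in turn.

**Lemma 4 (Decoupling from the data).** *If there is a fragment of class $\kappa$, there is one that is conditionally independent of $Y$ given $A$. It can be chosen so that $|M|\ge\delta m$ with probability $1-o(1)$, for a constant $\delta>0$.*

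For $\tau>0$, define a random perturbation $\rho$ of wirings. For each bijection, of size $t$ say, it performs a $\mathrm{Poisson}(\tau t)$ number of swaps of two independent uniform lower sockets. Write $Tf(A,e)=\mathbb E_\rho f(\rho A,e)$.

**Lemma 5 (Perturbation makes all pairs alike).** *Let $f(A,e)\in[0,1]$ vanish unless $e\in G_\kappa(A)$, and suppose $f(\gamma A,\gamma e)=f(A,e)$ for every symmetry $\gamma$. Let $g(A)$ be the average of $Tf(A,e)$ over $e\in G_\kappa(A)$, or zero if this set is empty. For fixed $\tau>0$,*
$$\mathbb E\sum_{e\in G_\kappa(A)}\big(Tf(A,e)-g(A)\big)^2=o(m),$$
*uniformly in $f$.*

It follows that boundedly many perturbed copies of a fragment cover nearly all of its class. This gives the central lemma.

**Lemma 6 (A fragment determines the layer).** *If there is a fragment at level $\ell$, then $H(\bar A_{\ell+1}\mid Y,B)=o(m\ln m)$.*

Lemmas 2–6 are proved in Appendices A.2–A.6. They combine as follows.

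**Lemma 7 (Information balance).** *In either model, every sequence of values of $m$ has a subsequence and a level $\ell\le L$ with these properties.*

1. *$H(\bar A_\ell\mid Y)=o(m\ln m)$.*
2. *If $\ell<L$, no further subsequence has a fragment at level $\ell$.*
3. *$I(\bar A_L;Y)=NI_L-\Phi_\ell+o(m\ln m)$, and $\Phi_\ell\ge\max_h\Phi_h-o(m\ln m)$.*

*Proof.* Pass to a subsequence on which all the ratios $H(\bar A_h\mid Y)/(m\ln m)$ converge. Let $\ell$ be the largest level with limit zero. Statement 1 holds by construction, and statement 2 follows from Lemma 6 and (P5).

Lemma 3 now gives $I(y;Y\mid\bar A_\ell)=o(m)$ for a new sample $y$. For $\ell=L$ this quantity is zero. The samples $y_1,\dots,y_N$ are i.i.d. given $\bar A_L$, so for every $h$ the chain rule gives
$$I(\bar A_L;Y)=I(\bar A_h;Y)+\sum_{i=1}^N\Big(I_L-I_h-I(y_i;y_1,\dots,y_{i-1}\mid\bar A_h)\Big).$$
By (P5), the right side is at most $NI_L-\Phi_h+O(m)$. For $h=\ell$, its first term is $H_\ell+o(m\ln m)$, and each conditional information is at most $I(y;Y\mid\bar A_\ell)=o(m)$. It then equals $NI_L-\Phi_\ell+o(m\ln m)$. Comparing the two estimates proves statement 3. □

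### 3.2 Proof of Theorem 2

The formula for $I(\bar A_L;Y)$ holds along a subsequence of every sequence by Lemma 7, and so it holds outright. Under the margin assumption, the level supplied by Lemma 7 is always $\ell^*$.

For statement 1 we may assume $\ell^*\ge1$. Since every $I_\ell$ is $O(m)$, we then have $N=\Omega(\ln m)$. For a small constant $\eta>0$, setting aside two batches of $\lfloor\eta\ln m\rfloor$ samples leaves at least half of the margin. Apply Lemma 7 to the remaining samples, and then apply Lemma 1.

Statement 2 is trivial if $\ell^*=L$. Otherwise, suppose a list $\Gamma$ contains $\Omega(m)$ pairs of relatives in expectation along a subsequence. Along a further subsequence, some class $\kappa$ has $\mathbb E|\Gamma\cap G_\kappa(A)|=\Omega(m)$. This intersection is a fragment, because a subset of $\Gamma$ has conditional entropy $O(m)$. That contradicts Lemma 7. □

### 3.3 Proof of Theorem 1

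We now allow real outputs. Put $Q=q^{\otimes m}$. By (1.1) there is a bounded $q$-centred function $\chi$ with $c_1>0$.

Two rows that share at least one column have $\chi$-covariance at least $c_1$, since conditioning on more shared coefficients can only increase the variance of the conditional mean. All other pairs of distinct rows are independent. For a set $\Gamma$ of pairs of distinct rows with bounded degree, we therefore have
$$P_A(F_\Gamma)\ge c_1|\Gamma\cap G(A)|,\qquad \nu(F_\Gamma)\le C\sqrt{m\,\mathrm{KL}(\nu\|Q)}\quad\text{for all }\nu. \tag{3.1}$$
The second bound is (2.1) with $Q(F_\Gamma)=0$. Taking $\Gamma=G(A)$ and $\nu=P_A$ gives $D_m=\Omega(m)$. Equation (1.2) gives $D_m=O(m)$.

**All.** Given $\eta>0$, quantize the output into finitely many intervals so that $I(s;\tilde s)$ drops by at most $\eta$ and (1.1) still holds. Quantization cannot increase $I(x;y\mid A)$. By (1.2), the new total correlation satisfies $D'_m\ge D_m-\eta m$.

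The quantized sample $y'$ is exchangeable, and its empirical law converges in probability to the quantized marginal $q'$. Given its empirical law, $y'$ is uniform on a type class. Hence $H(y')\ge mH(q')-o(m)$, and the quantized model has
$$I_1=H(y')-H(y'\mid A)\ge D_m'-o(m).$$

Fix $\beta>0$ and put $N_\beta=\lceil(1+\beta)N^*\rceil$. If $\eta$ is small enough, then $\Phi_1\ge\beta H_1/2$ at this sample size, for large $m$. Lemma 7 gives $H(\bar A_1\mid Y')=o(m\ln m)$ for the quantized data $Y'$. Take $\beta=\varepsilon/2$ and apply Lemma 1 with the remaining samples. This proves statement 1.

By data processing, we have also shown that
$$I(A;y_1,\dots,y_{N_\beta})\ge(1-o(1))H_1\quad\text{for every fixed }\beta>0. \tag{3.2}$$

**Nothing.** Let $b_i=\mathbb E\,\mathrm{KL}(\mathrm{law}(y_{i+1}\mid y_1,\dots,y_i)\,\|\,Q)$. These numbers are nonnegative, and they are nondecreasing by convexity. Moreover,
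$$I(A;y_{i+1}\mid y_1,\dots,y_i)=D_m-b_i.$$
Since $H_1=N^*D_m$, summing over $i$ and using (3.2) gives
$$\sum_{i<N_\beta}b_i\le(\beta+o(1))N^*D_m.$$
If $N\le(1-\varepsilon)N^*$, the left side is at least $\varepsilon N^*b_N$. As $\beta$ is arbitrary, $b_N=o(m)$.

Let $\Gamma$ be computed from $Y$ and have bounded degree. Apply (3.1) with $\nu=\mathrm{law}(y_{N+1}\mid Y)$ and average:
$$c_1\,\mathbb E|\Gamma\cap G(A)|\le\mathbb E F_\Gamma(y_{N+1})\le C\sqrt{m\,b_N}=o(m).$$
For a general list of $O(m)$ pairs, first delete the rows of degree greater than $K$. This removes only $O(m/K)$ pairs of relatives. Let $m\to\infty$ and then $K\to\infty$. □

## 4 A polynomial-time algorithm and explicit thresholds

### 4.1 Matching finite trees

Run the PSB model on the tree in which every row meets $r$ columns and every column meets $d$ rows. For a finite set $S$ of its rows, put $D(S)=\mathrm{KL}(\mathrm{law}(y_S)\,\|\,q^{\otimes S})$. Define
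$$N_{\rm tree}=\ln m\Big/\sup_{|S|\ge2}\frac{D(S)}{|S|-1}.$$
The supremum is positive and finite by (1.1).

**Theorem 3.** *In the noisy PSB model, for every fixed $\varepsilon>0$, an almost exact estimate can be computed in polynomial time from $N\ge(1+\varepsilon)N_{\rm tree}$ samples. The exponent depends on $\varepsilon$ and the model. For noiseless $\mathrm{Bernoulli}(\alpha)$ coefficients,*
$$\limsup_{\alpha\to0}\ \limsup_{m\to\infty}\ N_{\rm tree}/N^*\le1.$$

*Proof.* Use $N=\lceil(1+\varepsilon)N_{\rm tree}\rceil$ samples. Choose a set $S$ and a finite quantizer that nearly attain the supremum, and work with the quantized model. Replace $S$ by a subset of maximal ratio $\lambda$. With $t=|S|$, we may then assume
$$N\lambda\ge(1+\varepsilon/2)\ln m,\qquad D(S)=\lambda(t-1),\qquad D(S')\le\lambda(|S'|-1)\quad(\emptyset\ne S'\subseteq S).$$
Since $D(S)>0$, the set $S$ contains two relatives. Mark one such pair.

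The algorithm examines every ordered $t$-tuple of distinct rows. It accepts a tuple if its empirical law is within a small constant $\eta$ of $\mathrm{law}(y_S)$ in total variation. It records the marked pair of each accepted tuple.

There are $O(m^u)$ tuples on which $G(A)$ induces $u$ components. The law of such a tuple is a product across the corresponding parts $S_1,\dots,S_u$ of $S$. An accepted empirical law $P$ has relative entropy from this product at least
$$\sum_iH(P_{S_i})-H(P)\ \ge\ D(S)-\sum_iD(S_i)-o_\eta(1)\ \ge\ \lambda(u-1)-o_\eta(1),$$
where $o_\eta(1)\to0$ as $\eta\to0$. By the method of types, the expected number of accepted tuples with $u\ge2$ components is at most
$$m^{\,u-(1+\varepsilon/2)(u-1)+o_\eta(1)+o(1)}=o(m).$$

There are only $O(m)$ connected tuples. If the marked rows of such a tuple are not relatives, they are independent, whereas the marked rows of $S$ are not. For small $\eta$, the tuple is then accepted with probability $o(1)$. Conversely, every tree-like pair of relatives is the marked pair of a copy of $S$, and this copy is accepted with probability $1-o(1)$.

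The recorded graph thus differs from $G(A)$ in $o(m)$ pairs in expectation. Delete its vertices of degree greater than $r(d-1)$ and output its $d$-cliques. The result is almost exact.

For the last assertion, put $a=\alpha\ln(1/\alpha)$. As $\alpha\to0$, a $\mathrm{Binomial}(j,\alpha)$ variable has entropy $(j+o(1))a$. If $S$ is the support of one column, then
$$D(S)\ge d\,I(\xi_1;s)-H(\xi_1)=(d-1+o(1))a.$$
Given $A$, declare a coefficient nonzero when all of its rows are nonzero. At a tree-like column this rule errs with probability $O(\alpha^2)$. Fano's inequality gives $\limsup_m H(x\mid y,A)/n=o(a)$. Thus $\limsup_m D_m/n\le(d-1+o(1))a$ by (1.2). Finally, $N_{\rm tree}/N^*\le D_m/(nD(S))$. □

### 4.2 Explicit thresholds for expanders

An encoder is a $(k,\epsilon_0,d)$-expander if every nonempty set of $t\le k$ columns covers more than $(1-\epsilon_0)dt$ rows. More than $(1-2\epsilon_0)dt$ of those rows then meet exactly one of the columns. Consequently
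$$\|Av\|_0\ge(1-2\epsilon_0)d\,\|v\|_0\quad\text{whenever }\|v\|_0\le k. \tag{4.1}$$

**Corollary 1.** *Let $\alpha=\mu(\mathbb R\setminus\{0\})\in(0,1/3]$. Suppose that $A$ is a $(k,\epsilon_0,d)$-expander with probability $1-o(1)$, where $k\ge3\alpha n$ and $\epsilon_0<1/2$ is fixed.*

1. *If $\mu$ has finite support and $Y=AX$, then*
$$N^*=(1+o(1))\,\frac{(d-1)\ln m}{\frac dr H(\xi_1+\dots+\xi_r)-H(\xi_1)}.$$
*If $N\ge(1+\varepsilon)N^*$, then with probability $1-o(1)$ all but $o(nN)$ entries of $X$ can also be recovered, up to the order of its rows.*

2. *If $\mu=(1-\alpha)\delta_0+\alpha\mathcal N(0,1)$ and the channel adds $\mathcal N(0,\sigma^2)$ noise with $0<\sigma\le1$, then for all sufficiently large $m$,*
$$N^*=\frac{(d-1)\ln m}{\big[\frac dr\big(1-(1-\alpha)^r\big)-\alpha\big]\ln\frac1\sigma+O(1)}.$$
*The bound on the $O(1)$ term does not depend on $\sigma$.*

*Proof.* In case 1, with probability $1-o(1)$ the code $x$ is the only $k/2$-sparse solution of $Ax=y$, by (4.1). Hence $I(x;y\mid A)=nH(\xi_1)-o(n)$, and the formula follows from (1.2).

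To recover $X$, adjust the almost exact estimate to a matrix $\hat A$ with $n$ columns of weight $d$. After reordering, it differs from $A$ in $o(n)$ columns. For each sample, choose a $k/2$-sparse $\hat x$ minimizing $\|y-\hat A\hat x\|_0$. When $x$ is $k/2$-sparse, this minimum is $o(n)$. Then $\|A(x-\hat x)\|_0=o(n)$, and (4.1) gives $\|x-\hat x\|_0=o(n)$.

In case 2, conditioning on the number of nonzero $\xi_i$ gives
$$I(s;\tilde s)=\big(1-(1-\alpha)^r\big)\ln(1/\sigma)+O(1).$$
Conditioning on $S=\operatorname{supp}x$ gives
$$I(x;y\mid A)=\tfrac12\,\mathbb E\ln\det(I+\sigma^{-2}A_S^TA_S)+O(n).$$
The determinant lies between $1$ and $(1+d\sigma^{-2})^{|S|}$ by Hadamard's inequality. With probability $1-o(1)$, the integer matrix $A_S^TA_S$ is nonsingular, and the determinant is then at least $\sigma^{-2|S|}$. Hence $I(x;y\mid A)=\alpha n\ln(1/\sigma)+O(n)$. Substitute both estimates in (1.2). □

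Even without expansion, the formula in case 1 is an upper bound on $N^*$ whenever its denominator is positive. For example, take $d=10$, $r=13$ and binary coefficients of density $0.05$. These degrees and this density are close to those in the experiments of [15], and they give $N^*<14.7\ln m$.

## 5 Conclusions and future extensions

For fixed degrees and under (1.1), the counting bound is the exact threshold for both partial and almost exact recovery of a PSB encoder. The same balance between information and entropy decides how many layers of a deep network are learnable. Three questions remain.

- **Computation.** We do not know whether $N^*$ can be reached in polynomial time for every prior and channel.
- **Exact recovery.** Removing the last $o(n)$ errors may require a larger constant, as it does in database alignment [5].
- **Evaluating the threshold.** Our proofs do not show that $D_m/m$ converges in general. By (1.2), this is a question about compressed sensing with a known encoder.

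## A Proofs deferred to Appendix

### A.1 Proof of Lemma 1: small entropy suffices

The set $E$ is a function of $\bar A_\ell$. By Markov's inequality, if $\beta_m\to0$ slowly enough, the list contains $E$ with probability $1-o(1)$. The list has at most $\exp(\beta_mm\ln m)$ members.

Let $\Delta_\ell$ be the degree in $E$ of a tree-like unit. No unit has a larger degree in any wiring, so every listed set has maximum degree at most $\Delta_\ell$. By (P3), an empirical score in step 2 deviates from its mean by $um$ with probability at most $2\exp(-\Omega(u^2m\ln m))$. With probability $1-o(1)$, all listed scores are therefore within $o(m)$ of their means.

At a tree-like unit, the $\Delta_\ell$ true partners have correlation at least $c_\ell$. Every other partner has correlation between $0$ and $c_{\ell+1}$. Each missed true partner therefore lowers the mean score by at least $c_\ell-c_{\ell+1}>0$. The remaining units contribute $o(m)$ in probability, by (P1). Thus the selected set misses $o(m)$ pairs of $E$, and by the degree bound it has $o(m)$ extra pairs. Chebyshev's inequality shows that step 3 misclassifies $o(m)$ true pairs in expectation.

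On a tree, step 4 is correct when given the true sets $E_h$. Two units $w,w'$ of level $h-1$ with a common parent have all their cross pairs in $E_h$. Conversely, all $d_i$ are at least $2$, so there are descendants $j$ of $w$ and $j'$ of $w'$ whose connecting path passes through both $w$ and $w'$. If $(j,j')\in E_h$, then $w$ and $w'$ have a common parent. The maximal cliques of this sibling relation are exactly the sets of children of the units of level $h$.

Finally, step 4 is a rule of bounded radius on graphs of bounded degree. Each wrong pair and each short cycle affects $O(1)$ units. □

### A.2 Proof of Lemma 2: few influential sets

Let $\pi_c=(1-\theta)\delta_c+\theta\,\mathrm{Unif}(\mathcal Z)$, and let $w_v\sim\pi_{z_v}$ be independent for $v\ne u$. Fix $c\in\mathcal Z$. Let $h(w)$ be the mean of $\varphi$ when coordinate $u$ has law $\pi_c$, minus its mean when that coordinate has law $\pi_{z_u}$. Then $|h|\le1$.

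The likelihood ratio $\Lambda_{v,a}=\pi_a(w_v)/\pi_{z_v}(w_v)$ has mean one and is at most $b/\theta$. Its variance is therefore at most $b/\theta$. For $J\ni u$ and $a\in\mathcal Z^J$ with $a_u=c$,
$$\partial_J^a\tilde\varphi(z)=\mathbb E\Big[h(w)\prod_{v\in J\setminus\{u\}}(\Lambda_{v,a_v}-1)\Big].$$
The products are orthogonal for different $J$. For $|J|\le t$, their squared norms are at most $(b/\theta)^{t-1}$.

Choose a maximizing $a$ for each $J$. By Bessel's inequality, the sets whose maximizer has $a_u=c$ contribute at most $(b/\theta)^{t-1}$. Summing over $c$ proves the lemma. □

### A.3 Proof of Lemma 3: prediction yields a fragment

**A Lipschitz test.** Put $V=(Y,B)$, and let $z$ be the level-$\ell$ state in the new sample. Data processing gives
$$I(z;V)\ge I(z;Y\mid B)\ge I(y;Y\mid B)=\Omega(m).$$
Let $q_\ell$ be the law of a level-$\ell$ unit with acyclic ancestry, and put $Q=q_\ell^{\otimes U}$. Given $V$, couple $z$ optimally with $z^*\sim Q$. Then $z^*$ is independent of $V$, so $I(z;V)\le H(z\mid z^*)$. By (P4), there is a constant $\theta\in(0,1)$ with
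$$\mathbb E\,\mathcal W(\mathrm{law}(z\mid V),Q)\ge4\theta|U|.$$
Kantorovich duality supplies a 1-Lipschitz function $\varphi$, depending on $V$, that attains this distance. Since $|\tilde\varphi-\varphi|\le\theta|U|$,
$$\mathbb E\big[\tilde\varphi(z)-Q(\tilde\varphi)\big]\ge2\theta|U|.$$

**Interpolation.** Form $z^p$ by keeping each coordinate of $z$ with probability $p$, and otherwise replacing it by an independent draw from $q_\ell$. By the mean value theorem, there is a deterministic $p\in(0,1)$ such that
$$2\theta|U|\le\frac{\mathrm d}{\mathrm dp}\mathbb E\tilde\varphi(z^p)=\sum_{u\in U}\mathbb E\,\delta_u, \tag{A.1}$$
where
$$\delta_u=\mathbb E[\tilde\varphi(z^p)\mid A,V,u\text{ kept}]-\mathbb E[\tilde\varphi(z^p)\mid A,V,u\text{ replaced}].$$
We always have $|\delta_u|\le1$. Units with a cycle in their ancestry therefore contribute $O(1)$ to (A.1).

For any other $u$, let $S_u$ consist of $u$ and its relatives. Condition on $A$, $V$ and the coordinates of $z^p$ outside $S_u$. Keeping and replacing $u$ give two laws for the vector $a$ of coordinates in $S_u$.

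These laws have the same marginal on $S_u\setminus\{u\}$. They also have the same marginal $q_\ell$ at $u$. Indeed, given $A$, the value $z_u$ is independent of $V$ and of all the non-relatives of $u$ jointly.

For any fixed string $\zeta$ with the given outside coordinates, Möbius inversion gives
$$\tilde\varphi(\zeta^{S_u\to a})=\sum_{J\subseteq S_u}\partial_J^{a}\tilde\varphi(\zeta).$$
The term indexed by $J$ depends on $a$ only through $a_J$. Hence the terms with $u\notin J$ or $J=\{u\}$ have equal means under the two laws. Each remaining term changes in mean by at most $2\nabla_J(\zeta)$. The resulting bound holds for every such $\zeta$, so we may average it at $\zeta=z^p$:
$$|\delta_u|\le2\,\mathbb E\Big[\sum_{u\in J\subseteq S_u,\ |J|\ge2}\nabla_J(z^p)\ \Big|\ A,V\Big]. \tag{A.2}$$

**The fragment.** The sum in (A.2) has at most $2^\Delta$ terms, each bounded by a constant by Lemma 2. By (A.1), there is a constant $\eta>0$ such that, in expectation, $\Omega(m)$ units have a term that is at least $\eta$.

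Let $\Gamma$ consist of the ordered pairs of distinct units that lie in a common set $J$ with $|J|\le\Delta+1$ and $\nabla_J(z^p)\ge\eta$. This set is determined by $(V,z^p)$. Lemma 2 gives $|\Gamma|\le Cm$, and we have just shown that $\mathbb E|\Gamma\cap G(A)|=\Omega(m)$.

Along a subsequence, one class $\kappa$ gives a set $M=\Gamma\cap G_\kappa(A)$ with $\mathbb E|M|=\Omega(m)$. It is a fragment, because
$$H(M\mid V)\le H(z^p)+Cm\ln2=O(m).\qquad\square$$

### A.4 Proof of Lemma 4: decoupling from the data

Let $M_0$ be a fragment. Since $|M_0|\le Cm$, there is a constant $\delta>0$ for which the event $\mathcal E=\{|M_0|\ge2\delta m\}$ has probability bounded away from zero. Let $(A^\circ,Y^\circ,M^\circ)$ have the law of $(A,Y,M_0)$ given $\mathcal E$. Let $B^\circ$ be the part of $A^\circ$ up to level $\ell$. Then
$$H(M^\circ\mid Y^\circ,B^\circ)\le H(M_0\mid Y,B)/\mathbb P(\mathcal E)=o(m\ln m). \tag{A.3}$$

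Exposing the wires one at a time gives a martingale with bounded differences for every 1-Lipschitz $F(A)$, as in [12]. Hence $\operatorname{Var}F=O(m)$, and Cauchy–Schwarz gives $|\mathbb E(F\mid\mathcal E)-\mathbb EF|=O(\sqrt m)$. By duality, we can draw a uniform wiring $A$ from $A^\circ$, using independent randomness, so that
$$\mathbb E\,\mathrm{dist}(A,A^\circ)=O(\sqrt m).$$

Given $A^\circ$, the set $M^\circ$ has only $e^{O(m)}$ possible values. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y^\circ\mid A^\circ,M^\circ)\,\|\,P_{A^\circ}^{\otimes N}\big)\le H(M^\circ\mid A^\circ)+\ln\frac1{\mathbb P(\mathcal E)}=O(m).$$
Given $(A,A^\circ,M^\circ)$, couple $Y^\circ$ optimally with $Y\sim P_A^{\otimes N}$. By (P3) and (P2), their expected distance is $O(m\sqrt N+N\sqrt m)$. Hence, by (P4),
$$H(Y^\circ\mid Y)\le mN\,\psi\big(CN^{-1/2}+Cm^{-1/2}\big)=o(m\ln m).$$
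For the last equality, treat $N\le\sqrt{\ln m}$ and $N>\sqrt{\ln m}$ separately. Listing the changed wires also gives $H(B^\circ\mid B)=O(\sqrt m\ln m)$.

Put $M=M^\circ\cap G_\kappa(A)$. By construction, $(A,Y)$ has the law of the model, and $M$ is independent of $Y$ given $A$. By (P2), $|M|\ge\delta m$ with probability $1-o(1)$. Finally, (A.3) gives
$$H(M\mid Y,B)\le H(Y^\circ\mid Y)+H(B^\circ\mid B)+H(M^\circ\mid Y^\circ,B^\circ)+O(m)=o(m\ln m).\qquad\square$$

### A.5 Proof of Lemma 5: perturbation makes all pairs alike

**Truncation.** We use two facts about functions on the symmetric group of degree $t$.

- A swap of two independent uniform points acts on the isotypic component indexed by the partition $\lambda$ as the scalar $t^{-2}\sum_i\lambda_i(\lambda_i-2i+2)$, which is at most $\lambda_1/t$ [6].
- For fixed $R$ and large $t$, the sum of the components with $\lambda_1\ge t-R$ is spanned by the indicators that prescribe $R$ values of the permutation [7].

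By the first fact, a $\mathrm{Poisson}(\tau t)$ number of swaps acts on component $\lambda$ as a scalar in $[0,e^{-\tau(t-\lambda_1)}]$.

Fix $R$. Let $\Pi$ project onto the components with $\lambda_1\ge t-R$ in every bijection of the wiring, and put $F(\cdot,e)=T\Pi f(\cdot,e)$. Summing over all ordered pairs $e$ of distinct units of $U$,
$$\mathbb E\sum_e\big(Tf(A,e)-F(A,e)\big)^2\le e^{-2\tau R}\,\mathbb E\sum_ef(A,e)^2\le Ce^{-2\tau R}m. \tag{A.4}$$
Symmetries act on each bijection by left and right multiplication. They therefore commute with $T$ and $\Pi$, so $F(\gamma A,\gamma e)=F(A,e)$.

**The truncation is constant on tree-like pairs.** Fix a pair $e_0$ and write
$$F(A,e_0)=\sum_Pa_P\mathbf 1\{P\subseteq A\},$$
where $P$ ranges over partial wirings with $O(R)$ wires. Averaging over the symmetries that send $e$ to $e_0$ gives
$$F(A,e)=\sum_Pa_P\,\mathbb P_\gamma\big(\gamma^{-1}P\subseteq A\ \big|\ \gamma e=e_0\big).$$

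View $P$ as a multigraph with the two units of $e_0$ added as roots. The displayed probability is a constant, independent of $(A,e)$, times the number of embeddings of $P$ in $A$ that send $e_0$ to $e$. An embedding here is injective on units and wires, and it preserves incidence, levels and colours.

Apply Möbius inversion over the possible identifications of units and wires, as in [8, Chapter 5]. It expresses the number of embeddings as a fixed linear combination of homomorphism counts from quotients of $P$. Each homomorphism count is a product over connected components.

A component without a root contributes a factor that does not involve $e$. A component with a root contributes a factor determined by the rooted $O(R)$-neighbourhood of $e$. By (P1), for each wiring $A$, the function $F(A,\cdot)$ therefore has a single value on the tree-like pairs of $G_\kappa(A)$.

**Conclusion.** Clip this value to $[0,1]$, which cannot increase its distance from $Tf(A,e)$. The pairs that are not tree-like contribute $O(1)$ in expectation. Since the average $g(A)$ minimizes the sum of squares, (A.4) gives
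$$\mathbb E\sum_{e\in G_\kappa(A)}\big(Tf(A,e)-g(A)\big)^2\le Ce^{-2\tau R}m+O_R(1).$$
Let $m\to\infty$ and then $R\to\infty$. □

### A.6 Proof of Lemma 6: a fragment determines the layer

**One perturbed copy.** Take the fragment $M$ of Lemma 4, and let $\nu(\cdot\mid A)$ be its conditional law. Let $\omega=(\gamma,\rho)$ consist of a uniform symmetry and an independent perturbation of rate $\tau$, both independent of $(A,Y)$. Using fresh randomness for $M'$, put
$$A'=\gamma\rho A,\qquad M'\sim\nu(\cdot\mid A'),\qquad M^\omega=\gamma^{-1}M'\cap G_\kappa(A).$$
Generate $Y'$ by running the seeds of $Y$ through $\rho A$ and relabelling by $\gamma$.

Given $\omega$, the triple $(A',Y',M')$ has the law of $(A,Y,M)$. This is where the conditional independence in Lemma 4 is used. The part $B'$ of $A'$ up to level $\ell$ is determined by $(B,\omega)$. By (P2), the matrices $\gamma^{-1}Y'$ and $Y$ differ in at most $C\tau m$ rows in expectation. Hence
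$$
\begin{aligned}
H(M^\omega\mid Y,B,\omega)&\le H(Y'\mid Y,\omega)+H(M'\mid Y',B',\omega)+O(m)\\
&\le mN\psi(C\tau)+o(m\ln m).
\end{aligned}\tag{A.5}
$$

**Uniform coverage.** Let $f(A,e)$ be the probability that $\gamma e$ belongs to a draw from $\nu(\cdot\mid\gamma A)$, for uniform $\gamma$. This function satisfies the hypotheses of Lemma 5. For $e\in G_\kappa(A)$,
$$\mathbb P(e\in M^\omega\mid A)=Tf(A,e).$$
For all sufficiently small $\tau$, with probability $1-o(1)$ over $A$,
$$\sum_{e\in G_\kappa(A)}Tf(A,e)\ge\mathbb E\big(|M'|\ \big|\ A\big)-C\tau m\ge\delta m/2.$$
Thus $g(A)\ge2c$ with probability $1-o(1)$, for a constant $c>0$ that does not depend on $\tau$. By Lemma 5, the expected number of pairs $e\in G_\kappa(A)$ with $Tf(A,e)<c$ is $o(m)$.

Take $K$ copies of $(\omega,M^\omega)$, independent given $A$. The expected number of pairs of $G_\kappa(A)$ missed by all of them is at most $C(1-c)^Km+o(m)$. Each missed pair can be described with $O(\ln m)$ nats. The $K$ values of $\omega$ are jointly independent of $(A,Y)$, so conditioning on them does not change $H(G_\kappa(A)\mid Y,B)$. By (A.5),
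$$H(G_\kappa(A)\mid Y,B)\le KmN\psi(C\tau)+C(1-c)^Km\ln m+o(m\ln m).$$
Divide by $m\ln m$. Let $m\to\infty$, then $\tau\to0$, and then $K\to\infty$. We obtain
$$H(G_\kappa(A)\mid Y,B)=o(m\ln m). \tag{A.6}$$

**From a class to the layer.** In the PSB model, $G_\kappa(A)$ determines the $\kappa$th partition. The $r$ partitions are exchangeable given $Y$, so (A.6) holds for each of them. Summing over the partitions proves the lemma.

In the deep model, suppose first that $\kappa>1$, and let $(u,u')$ be a tree-like pair with a common parent. Climb $\kappa-1$ levels from that parent, and descend to level $\ell$ through a different child. This reaches a unit $v$ with $(u,v),(u',v)\in G_\kappa(A)$.

All but $O(1)$ pairs of $G_1(A)$, in expectation, therefore lie in a list of $O(m)$ pairs determined by $G_\kappa(A)$. It follows that $H(G_1(A)\mid G_\kappa(A))=O(m)$. This bound is trivial for $\kappa=1$.

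Away from short cycles, the maximal cliques of $G_1(A)$ are the sets of children of the units of level $\ell+1$. By (P1), the exceptions can be described with $O(\ln m)$ nats in expectation. Hence $H(\bar A_{\ell+1}\mid G_\kappa(A),B)=O(m)$, and (A.6) completes the proof. □
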